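# Extension of Invariant Monotone Maps and Reduction to Ordinary Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which kernels $\eta$ every invariant monotone map on a finite set can be extended to any further point. Let $\eta$ be a continuous kernel on a connected open subset of $\mathbb{R}^n$, $n\ge2$, which vanishes on the diagonal and is injective in its first argument near the diagonal. We prove that extension is always possible if and only if $\eta(x,y)=s(x,y)A(y)(\varphi(x)-\varphi(y))$, with $s$ positive and symmetric, $A$ continuous and invertible, and $\varphi$ a local homeomorphism. Invariant monotonicity is then ordinary monotonicity in other variables. For skew $C^1$ kernels on $\mathbb{R}^n$ satisfying the usual strong monotonicity and Lipschitz bounds, the same formula is equivalent to Minty's surjectivity theorem. For invariant pseudomonotone maps, the extension property fails for every kernel considered.

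**Key Words.** Invariant monotone maps, invariant pseudomonotone maps, extension theorems, Minty's theorem, projective geometry.

## 1. Introduction

Invexity arises from convexity when the difference $x-y$ is replaced by a kernel $\eta(x,y)$; see Ref. 1. The same replacement can be made in the monotonicity notions of Ref. 2. In Ref. 3, Yang, Yang, and Teo called a map $F$ invariant monotone if
$$\eta(x,y)^TF(y)+\eta(y,x)^TF(x)\le0,$$
and they introduced strict, pseudomonotone, and quasimonotone versions of this property. Related notions were applied to variational-like inequalities in Ref. 4. The examples of Ref. 3 show that these maps need not be monotone in the corresponding classical sense. However, every kernel used there in an example of a map can be written as
$$\eta(x,y)=s(x,y)A(y)(\varphi(x)-\varphi(y)),\qquad s(x,y)=s(y,x)>0, \tag{1}$$
although $A$ or $\varphi$ degenerates in some cases. For such a kernel, $F$ is invariant monotone exactly when the pairs $(\varphi(x),A(x)^TF(x))$ form a monotone set.

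The existence theory of monotone maps rests on Minty's surjectivity theorem (Ref. 5) and on the extension theorem of Debrunner and Flor (Ref. 6). For general kernels, surjectivity is often made part of the definition of maximality, as in Ref. 7. Whether it follows from maximality has been studied in particular geometries. The closest results concern accretive sets, for which $\eta(x,y)$ is the duality map of a norm evaluated at $x-y$. There, under smoothness and convexity assumptions on the norm, Minty's theorem singles out Hilbert spaces; see Refs. 8–10. The Heisenberg group was considered in Ref. 11. Negative and partial positive answers for CAT(0) spaces were given in Ref. 12.

In this paper, we ask which kernels admit an extension theorem. For $n\ge2$ and continuous kernels which vanish on the diagonal and are injective in the first argument near it, the answer is the nondegenerate kernels (1); see Theorems 4.1 and 4.2. No norm, metric, differentiability, skewness, or translation invariance is assumed. Under stronger assumptions, the same answer is obtained for Minty's theorem (Theorem 5.1). The remaining classes of Ref. 3 are treated in Theorem 6.1. We know of no earlier classification of this kind for general kernels.

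The sufficiency of (1) comes from the classical theorems, and the new part is its necessity. We use two ideas from the statics of bar frameworks, for which see Ref. 13: loads are resolved by stresses, and forces are represented by bivectors. In statics, the projective space is given. Here, it has to be constructed from the stresses.

## 2. Reducible Kernels and Resolved Balances

Throughout, $n\ge2$, $X$ is a nonempty connected open subset of $\mathbb{R}^n$, and $\eta:X\times X\to\mathbb{R}^n$. The kernel is called skew if $\eta(x,y)=-\eta(y,x)$. We use the inequalities of Ref. 3 on arbitrary subsets of $X$, which need not be invex.

**Definition 2.1.** See Ref. 3. Let $S\subset X$ and $F:S\to\mathbb{R}^n$. For distinct $x,y\in S$, consider the two numbers $\eta(x,y)^TF(y)$ and $\eta(y,x)^TF(x)$. The map $F$ is

- (a) invariant monotone if their sum is always nonpositive;
- (b) strictly invariant monotone if their sum is always negative;
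- (c) invariant pseudomonotone if, whenever one is nonnegative, the other is nonpositive;
- (d) strictly invariant pseudomonotone if they are never both nonnegative;
- (e) invariant quasimonotone if they are never both positive.

**Assumption D.** The kernel $\eta$ is continuous, and $\eta(y,y)=0$ for all $y$. Every point of $X$ has an open neighborhood $N\subset X$ such that $\eta(\cdot,y)$ is injective on $N$ for each $y\in N$.

Such a set $N$ is called regular. By invariance of domain, $\eta(\cdot,y)$ maps $N$ homeomorphically onto an open neighborhood of $0$, for each $y\in N$.

**Remark 2.1.** Assumption D holds for every $C^1$ kernel of the form $x-y+o(\|x-y\|)$. It also holds for the kernels defined by duality maps of smooth, strictly convex norms. Assumptions A and C of Ref. 3 are not used below.

**Definition 2.2.** The kernel $\eta$ is reducible if (1) holds on $X\times X$, where $\varphi:X\to\mathbb{R}^n$ is a local homeomorphism and $A$ is a continuous map from $X$ to the invertible $n\times n$ matrices.

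For a reducible kernel and $u,v\in\mathbb{R}^n$,
$$\eta(x,y)^Tv+\eta(y,x)^Tu=-s(x,y)(\varphi(x)-\varphi(y))^T\big(A(x)^Tu-A(y)^Tv\big). \tag{2}$$

**Example 2.1.** On $(0,\pi/2)^2$, the kernel of Example 2.1 of Ref. 3 is reducible, with
$$s=1,\qquad \varphi(x)=(\sin x_1,\sin x_2),\qquad A(y)=\operatorname{diag}(1/\cos y_1,1/\cos y_2).$$
The nonmonotone map $F(x)=(1+\cos x_1,1+\cos x_2)$ corresponds under (2) to the monotone map on $(0,1)^2$ with components $1+(1-u_i^2)^{-1/2}$.

**Example 2.2.** Let $\psi:\mathbb{R}\to\mathbb{R}$ be an odd $C^1$ function whose derivative lies between two positive constants, with $\psi(t)=t+t^3$ on $[-2,2]$. On $\mathbb{R}^2$, put
$$\eta(x,y)=(\psi(x_1-y_1),\,x_2-y_2),$$
$$F(1,0)=(1,-10),\qquad F(0,1)=(4,-4),\qquad F(-1,-1)=(0,0).$$
The three sums in Definition 2.1(a) vanish, so $F$ is invariant monotone. The value $v$ at the origin of an invariant monotone extension would satisfy
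$$v_1\le1,\qquad v_2\le-4,\qquad 2v_1+v_2\ge0.$$
Hence, no such extension exists.

**Definition 2.3.** A balance at $y$ is a relation
$$\sum_{i=1}^k\lambda_i\eta(x_i,y)=0, \tag{3}$$
where $y,x_1,\dots,x_k\in X$ are distinct and the weights $\lambda_i\ge0$ are not all zero. It is resolved if there are numbers $\mu_{ij}=\mu_{ji}\ge0$, $i\ne j$, such that
$$\lambda_i\eta(y,x_i)=\sum_{j\ne i}\mu_{ij}\eta(x_j,x_i),\qquad i=1,\dots,k. \tag{4}$$
We call the $i$th equation in (4) the equation at $x_i$.

**Lemma 2.1.** Let $y,x_1,\dots,x_k$ be distinct, and let $S=\{x_1,\dots,x_k\}$.

(a) An invariant monotone map $F$ on $S$ has an invariant monotone extension to $S\cup\{y\}$ if and only if, for every balance (3) on these points,
$$\sum_i\lambda_i\eta(y,x_i)^TF(x_i)\le0. \tag{5}$$

(b) A balance (3) is resolved if and only if (5) holds for every invariant monotone map $F$ on $S$.

**Proof.** Part (a) is the Farkas solvability criterion for the system
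$$\eta(x_i,y)^Tv\le-\eta(y,x_i)^TF(x_i),\qquad i=1,\dots,k. \tag{6}$$
For (b), regard the vectors $F(x_i)$ as unknowns. By Farkas' lemma, (5) follows from the inequalities of Definition 2.1(a) exactly when it is a nonnegative combination of them. Comparing the coefficients of $F(x_i)$ gives (4). □

Besides standard facts of convexity and topology, we use the following two results. A set $G\subset\mathbb{R}^n\times\mathbb{R}^n$ is monotone if $(u-u')^T(g-g')\ge0$ for all $(u,g),(u',g')\in G$.

**Lemma 2.2.** See Ref. 6. Let $K\subset\mathbb{R}^n$ be nonempty, compact, and convex. Let $G\subset K\times\mathbb{R}^n$ be monotone, and let $H:K\to\mathbb{R}^n$ be continuous. Then, $G\cup\{(u,H(u))\}$ is monotone for some $u\in K$.

**Lemma 2.3.** See Ref. 14. Let $\Omega$ be a connected open subset of the real projective space $\mathbb{P}^n$, $n\ge2$. A continuous injective map $\Omega\to\mathbb{P}^n$ which takes collinear points to collinear points is the restriction of a projective transformation.

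## 3. Locally Resolving Kernels

In this section, we recover a projective structure from (4). For use in Section 5, we require (4) only when most of the weight lies near $y$.

**Definition 3.1.** The kernel $\eta$ is locally resolving if, for every $y_0\in X$ and compact $K\subset X$, there is an $\varepsilon>0$ such that a balance (3) is resolved whenever
$$x_1,\dots,x_k\in K,\qquad \|y-y_0\|<\varepsilon,\qquad \sum_i\lambda_i\|x_i-y_0\|<\varepsilon\sum_i\lambda_i. \tag{7}$$

For $p,q\in\mathbb{R}^{n+1}$, write $p\wedge q=pq^T-qp^T$. If $p\ne0$, the map $q\mapsto p\wedge q$ has null space $\mathbb{R}p$, so its range $W_p$ has dimension $n$. If $p,q$ are linearly independent, then
$$W_p\cap W_q=\mathbb{R}\,(p\wedge q). \tag{8}$$
Let $\mathbb{S}^n$ be the unit sphere of $\mathbb{R}^{n+1}$.

**Definition 3.2.** A chart $(U,p,L)$ consists of a nonempty open set $U\subset X$, a continuous map $p:U\to\mathbb{S}^n$, and linear isomorphisms $L_y:\mathbb{R}^n\to W_{p(y)}$ depending continuously on $y\in U$, such that
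$$L_y\eta(x,y)=s(x,y)\,p(y)\wedge p(x),\qquad x,y\in U, \tag{9}$$
for some positive symmetric function $s$.

**Remark 3.1.** If $x,y$ lie in a regular subset of $U$ and $p(x)=\pm p(y)$, then $\eta(x,y)=0$, and so $x=y$. Thus, under Assumption D, $p$ is a local homeomorphism. An invertible matrix $P$ of order $n+1$ transforms a chart into another chart: replace $p$ by $Pp/\|Pp\|$ and $L_yv$ by $P(L_yv)P^T$.

In Lemmas 3.1–3.3, $\eta$ satisfies Assumption D and is locally resolving.

**Lemma 3.1.** Every $y_0\in X$ lies in the domain of a chart.

**Proof.** Choose a regular neighborhood $N$ of $y_0$ so small that every balance whose points lie in $N$ is resolved. Choose $a_0,\dots,a_n\in N$ such that the vectors $\eta(a_i,y_0)$ are the vertices of a simplex with $0$ in its interior. The vectors $\eta(a_i,y)$ have the same property for $y$ in an open ball $U\subset N\setminus\{a_0,\dots,a_n\}$ about $y_0$.

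Let $\lambda_i(y)>0$ be the barycentric coordinates of $0$ in this simplex, and put
$$v_i(y)=\lambda_i(y)\eta(a_i,y).$$
These functions are continuous. Every vector of $\mathbb{R}^n$ has the form $\sum_i d_iv_i(y)$, and the $d_i$ are unique up to a common additive constant.

*Step 1. Positive coefficients.* The balance $\sum_iv_i(y)=0$ is resolved, so
$$\lambda_i(y)\eta(y,a_i)=\sum_{j\ne i}\mu_{ij}(y)\eta(a_j,a_i),\qquad \mu_{ij}(y)=\mu_{ji}(y)\ge0. \tag{10}$$
Thus, the open set $\eta(U,a_i)$ lies in the cone generated by the $n$ vectors $\eta(a_j,a_i)$, $j\ne i$. These vectors therefore form a basis, and the set lies in the interior of their cone. Consequently, the functions $\mu_{ij}$ are uniquely determined, continuous, and positive on $U$.

*Step 2. A reciprocity relation.* For $x,y\in U$, write $\eta(x,y)=\sum_id_iv_i(y)$ and define the continuous functions
$$\delta_{ij}(x,y)=d_j-d_i.$$
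We claim that, for $i\ne j$,
$$\mu_{ij}(y)\delta_{ij}(x,y)=-\mu_{ij}(x)\delta_{ij}(y,x). \tag{11}$$
We may assume that $x\ne y$ and that all $d_i\le0$. Then,
$$\eta(x,y)+\sum_i(-d_i)\lambda_i(y)\eta(a_i,y)=0$$
is a resolved balance at $y$. Denote the coefficient in (4) of the pair $(x,a_i)$ by $e_i\lambda_i(x)$, and that of $(a_i,a_j)$ by $\nu_{ij}$. The equations at $x$ and at $a_i$ are
$$\eta(y,x)=\sum_ie_iv_i(x),$$
$$-d_i\lambda_i(y)\eta(y,a_i)=e_i\lambda_i(x)\eta(x,a_i)+\sum_{j\ne i}\nu_{ij}\eta(a_j,a_i).$$
The first gives $\delta_{ij}(y,x)=e_j-e_i$. By (10), the second gives
$$-d_i\mu_{ij}(y)=e_i\mu_{ij}(x)+\nu_{ij}.$$
Subtracting the same identity with $i$ and $j$ interchanged, we obtain (11).

We record a consequence. For distinct $i,j,k$ and $y,z\in U$,
$$\delta_{jk}(z,y)=0\ne\delta_{ij}(z,y)\quad\text{implies}\quad\frac{\mu_{ij}(y)}{\mu_{ik}(y)}=\frac{\mu_{ij}(z)}{\mu_{ik}(z)}. \tag{12}$$
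Indeed, (11) gives $\delta_{jk}(y,z)=0$. Hence, $\delta_{ij}=\delta_{ik}\ne0$ at both $(z,y)$ and $(y,z)$, and we can divide (11) for $(i,j)$ by (11) for $(i,k)$.

*Step 3. Factorization of the coefficients.* Let $i,j,k,l$ be distinct, which is possible only if $n\ge3$. We show that
$$\chi=\frac{\mu_{ij}}{\mu_{ik}}\cdot\frac{\mu_{lk}}{\mu_{lj}}=\frac{\mu_{ji}}{\mu_{jl}}\cdot\frac{\mu_{kl}}{\mu_{ki}} \tag{13}$$
is constant on $U$. Fix $y\in U$. For a small $t>0$, there is a $z_0\in U$ with $\eta(z_0,y)=t(v_j(y)+v_k(y))$. At $(z_0,y)$,
$$\delta_{jk}=\delta_{il}=0,\qquad \delta_{ij}=\delta_{ik}=\delta_{lj}=\delta_{lk}=t.$$
Choose a closed ball $B\subset U$ about $z_0$ such that the last four functions are nonzero at $(z,y')$, for $z\in B$ and $y'$ near $y$. Let $H_{y'}:B\to\mathbb{R}^n$ have the components
$$\delta_{il}(z,y')\quad\text{and}\quad\delta_{im}(z,y),\quad m\ne i,l.$$
The map $H_y$ is $\eta(\cdot,y)$ followed by a linear isomorphism. It is injective, so its Brouwer degree at $H_y(z_0)$ is $\pm1$. Moreover, $H_{y'}\to H_y$ uniformly as $y'\to y$.

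Hence, for $y'$ near $y$, some $z\in B$ satisfies $H_{y'}(z)=H_y(z_0)$. In particular,
$$\delta_{jk}(z,y)=0,\qquad\delta_{il}(z,y')=0.$$
Applying (12) to the two factors of the first product in (13) gives $\chi(y)=\chi(z)$. Applying it to those of the second product gives $\chi(y')=\chi(z)$. Thus, $\chi$ is locally constant, and hence constant.

For any $n\ge2$, put $r_{ij}(y)=\mu_{ij}(y)/\mu_{ij}(y_0)$. We have $r_{ij}r_{kl}=r_{ik}r_{jl}$ whenever the four indices are distinct. It follows that
$$b_i=(r_{ij}r_{ik}/r_{jk})^{1/2},\qquad i,j,k\text{ distinct},$$
does not depend on $j,k$. The functions $b_i$ are continuous and positive, and
$$r_{ij}=b_ib_j. \tag{14}$$

*Step 4. Construction of the chart.* Let $b=(b_0,\dots,b_n)$ and $p=b/\|b\|$. Define
$$L_y\Big(\sum_id_iv_i(y)\Big)=b(y)\wedge\big(d_0b_0(y),\dots,d_nb_n(y)\big).$$
This is a well-defined isomorphism onto $W_{p(y)}$, continuous in $y$. By (14), the $(i,j)$ entry of the right side is $(d_j-d_i)r_{ij}(y)$ for $i\ne j$. Therefore, (11) becomes
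$$L_y\eta(x,y)=-L_x\eta(y,x). \tag{15}$$
Since $p$ has positive entries, distinct values of $p$ are linearly independent. By (8) and (15), equation (9) holds with a symmetric real factor $s(x,y)$ whenever $p(x)\ne p(y)$.

We show next that $p$ is injective. Suppose that $p(x)=p(y)$, and let $Z=\{z\in U:p(z)=p(y)\}$. By (10) and (14), $\eta(Z,a_0)$ lies on a ray, so $Z$ has empty interior. For $z\in U\setminus Z$, both $L_x\eta(z,x)$ and $L_y\eta(z,y)$ are multiples of $p(y)\wedge p(z)$. By continuity, they are linearly dependent for every $z\in U$.

Given $v\ne0$, let $z\to y$ with $\eta(z,y)=tv$, $t\downarrow0$. We find that $L_x\eta(y,x)$ is a multiple of $L_yv$. Since $v$ is arbitrary and $n\ge2$, it follows that $\eta(y,x)=0$, and so $x=y$.

Consequently, $s$ is defined, continuous, and nonzero on the connected set $\{(x,y)\in U\times U:x\ne y\}$. Replacing $L$ by $-L$ if necessary makes it positive. Finally, put $s(y,y)=1$. □

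**Lemma 3.2.** Let $(U,p,L)$ and $(U',p',L')$ be charts with $U\cap U'\ne\emptyset$. After the second is transformed by a suitable invertible matrix, the two coincide on a nonempty open set.

**Proof.** Let $O\subset U\cap U'$ be a regular open ball. By Remark 3.1, $p$ and $p'$ induce open embeddings of $O$ into $\mathbb{P}^n$. By (9), the images of $y,x,x'$ under either embedding are collinear exactly when $\eta(x,y)$ and $\eta(x',y)$ are linearly dependent. By Lemma 2.3, we can arrange that $p'=\pm p$ on $O$. The sign is constant, and the matrix $-\mathrm{Id}$ changes it. So we may assume that $p'=p$ on $O$.

For $x,y\in O$, $L'_y\eta(x,y)$ is now a positive multiple of $L_y\eta(x,y)$. Since $\eta(O,y)$ is a neighborhood of $0$, we have $L'_y=t(y)L_y$ with $t(y)>0$. Both charts satisfy (15), so $t$ is constant. It is removed by the matrix $t^{-1/2}\mathrm{Id}$. □

**Lemma 3.3.** If two charts $(U,p,L)$ and $(U',p',L')$ coincide on a nonempty open set $O\subset U\cap U'$, then they are restrictions of one chart on $U\cup U'$.

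**Proof.** Let $s,s'$ be their factors in (9). Take $z\in U$ and $z'\in U'$, and put $q=p(z)$, $q'=p'(z')$. We first prove that, for some $\kappa>0$,
$$L_z\eta(z',z)=\kappa\,q\wedge q'=-L'_{z'}\eta(z,z'). \tag{16}$$

Suppose that $q\wedge q'\ne0$. Since $p(O)$ is open, there is a $y\in O$ such that $p(y),q,q'$ are linearly independent. Then, so are $\eta(z,y)$ and $\eta(z',y)$. For small $t>0$, there is an $x\in O$, tending to $y$ as $t\downarrow0$, with
$$\eta(x,y)+t\eta(z,y)+t\eta(z',y)=0. \tag{17}$$
The four points are distinct. Fix $t$ so small that this balance is resolved and $p(x),q,q'$ are linearly independent. Put
$$\alpha=s(x,y),\qquad\beta=t\,s(z,y),\qquad\beta'=t\,s'(z',y).$$
Applying $L_y$ to (17), we obtain
$$\alpha p(x)+\beta q+\beta'q'=c\,p(y), \tag{18}$$
where $c\ne0$ by independence.

Let $m,m',m''\ge0$ be the coefficients in (4) of the pairs $(x,z)$, $(x,z')$, $(z,z')$. Applying $L_x$ to the equation at $x$ gives
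$$\alpha\,p(x)\wedge p(y)=m\,s(x,z)\,p(x)\wedge q+m's'(x,z')\,p(x)\wedge q'.$$
By (18),
$$m\,s(x,z)=\alpha\beta/c,\qquad m's'(x,z')=\alpha\beta'/c.$$
In particular, $c>0$. Applying $L_z$ to the equation at $z$ now gives
$$\beta\,q\wedge p(y)=(\alpha\beta/c)\,q\wedge p(x)+m''L_z\eta(z',z).$$
Using (18) again, and arguing in the same way at $z'$, we obtain
$$m''L_z\eta(z',z)=(\beta\beta'/c)\,q\wedge q'=-m''L'_{z'}\eta(z,z').$$
Hence, $m''>0$ and (16) holds.

Suppose next that $q\wedge q'=0$. Fix a unit vector $e$ orthogonal to $q$. For small $\theta\ne0$, choose $w_\theta\in U'$, tending to $z'$ as $\theta\to0$, such that $p'(w_\theta)$ is a positive multiple of $q'+\theta e$. By the first case, $L_z\eta(w_\theta,z)$ is a positive multiple of $\theta\,q\wedge e$. Letting $\theta\to0$ from both sides gives $\eta(z',z)=0$. Likewise, $\eta(z,z')=0$. Thus, (16) holds again.

Now let $z=z'\in U\cap U'$. By (16), $q'=\pm q$. Choose $y\in O$ with $p(y)\ne\pm q$. Then, $L_y\eta(z,y)$ is a positive multiple of both $p(y)\wedge q$ and $p(y)\wedge q'$, so $q=q'$. For $w\in U$, (9) and (16) give
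$$L_z\eta(w,z)=-L_w\eta(z,w)=L'_z\eta(w,z).$$
Hence, $L_z=L'_z$. The charts therefore agree on $U\cap U'$, and (16) supplies (9) for the remaining pairs. □

**Theorem 3.1.** Let $\eta$ satisfy Assumption D. Then, $\eta$ is reducible under either of the following conditions:

- (a) every balance is resolved;
- (b) $\eta$ is locally resolving, and there is a strictly invariant monotone map on $X$.

**Proof.** In both cases, $\eta$ is locally resolving. The union of a chain of charts, ordered by extension, is a chart. By Lemma 3.1 and Zorn's lemma, there is a maximal chart $(U,p,L)$. If $U$ had a boundary point in $X$, Lemmas 3.1–3.3 would enlarge it. Hence, $U=X$.

Let $C$ be the set of positive linear combinations of points of $p(X)$. It is an open convex cone. Suppose that $C=\mathbb{R}^{n+1}$, and fix $x_0\in X$. By Carathéodory's theorem,
$$\sum_{i=0}^k\beta_ip(x_i)=0,\qquad\beta_0=1,\quad\beta_i>0, \tag{19}$$
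with $p(x_1),\dots,p(x_k)$ linearly independent. We may take $k\ge2$, since every point of the open set $p(X)$ is a positive combination of two independent points of that set. The points $x_0,\dots,x_k$ are then distinct.

Put $\omega_{ij}=\beta_i\beta_j/s(x_i,x_j)>0$. By (9) and (19),
$$\sum_{j\ne i}\omega_{ij}\eta(x_j,x_i)=0,\qquad i=0,\dots,k. \tag{20}$$

In case (a), equation (20) for $i=0$ is a resolved balance at $x_0$. So $\eta(x_0,x_1)$ is a nonnegative combination of the linearly independent vectors $\eta(x_j,x_1)$, $j\ge2$. But (20) for $i=1$ shows that its coefficients are negative.

In case (b), multiply the strict inequality for the pair $(x_i,x_j)$ by $\omega_{ij}$ and sum over $i<j$. By (20), this gives $0<0$.

Thus, $C\ne\mathbb{R}^{n+1}$, and $C$ lies in an open half-space bounded by a hyperplane through $0$. After a rotation,
$$p(x)=h(x)(\varphi(x),1),\qquad h(x)>0,$$
where $\varphi$ is a local homeomorphism by Remark 3.1. Define
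$$A(y)v=L_y^{-1}\big((\varphi(y),1)\wedge(v,0)\big).$$
Then, $A(y)$ is invertible and continuous in $y$, and (9) reads
$$\eta(x,y)=s(x,y)h(x)h(y)\,A(y)(\varphi(x)-\varphi(y)).$$
This has the form (1). □

## 4. Extensions of Invariant Monotone and Strictly Invariant Monotone Maps

**Theorem 4.1.** Let $\eta$ satisfy Assumption D. The following statements are equivalent:

- (i) every invariant monotone map on at most $n+1$ points has an invariant monotone extension to any further point of $X$;
- (ii) every invariant monotone map on a finite set has an invariant monotone extension to $X$;
- (iii) $\eta$ is reducible.

**Proof.** Clearly, (ii) implies (i). Suppose that (i) holds. Helly's theorem, applied to (6), gives the same property for all finite sets. By Lemma 2.1, every balance is resolved. Theorem 3.1 gives (iii).

Suppose that (iii) holds, and let $F$ be invariant monotone on $\{x_1,\dots,x_k\}$. By (2), the pairs
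$$(u_i,g_i)=(\varphi(x_i),A(x_i)^TF(x_i)) \tag{21}$$
form a monotone set. Let $K$ be the convex hull of the $g_i$. Let $G$ be maximal among the monotone subsets of $\mathbb{R}^n\times K$ which contain these pairs.

Given $u\in\mathbb{R}^n$, apply Lemma 2.2 to $G^{-1}$ and the constant map $H=u$. By maximality, $(u,g)\in G$ for some $g$. For each new point $x$, choose $g$ with $(\varphi(x),g)\in G$, and put $F(x)=A(x)^{-T}g$. By (2), this proves (ii). □

**Theorem 4.2.** Let $\eta$ satisfy Assumption D. The following statements are equivalent:

- (i) every strictly invariant monotone map on at most $n+1$ points has a strictly invariant monotone extension to any further point of $X$;
- (ii) every strictly invariant monotone map on a finite set has a continuous strictly invariant monotone extension to $X$;
- (iii) $\eta$ is reducible, with $\varphi$ injective.

**Proof.** Again, (ii) implies (i). By Helly's theorem, (i) implies the same property for all finite sets. By induction, every finite set $S$ then carries a strictly invariant monotone map $F_0$.

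If $F$ is invariant monotone on $S$, then $F+\varepsilon F_0$ is strictly so for $\varepsilon>0$. It extends to each further point, and hence satisfies (5) for every balance on $S$. Letting $\varepsilon\downarrow0$ and using Lemma 2.1(b), we see that every balance is resolved. Thus, $\eta$ is reducible. If $\varphi(x)=\varphi(y)$ with $x\ne y$, then $\{x,y\}$ carries no strictly invariant monotone map. Hence, $\varphi$ is injective.

Suppose that (iii) holds, and let $F$ be strictly invariant monotone on a finite set. The pairs (21) satisfy $(u_i-u_j)^T(g_i-g_j)>0$ for $i\ne j$. For small $\varepsilon>0$, the map $u_i\mapsto u_i-\varepsilon g_i$ therefore has a Lipschitz constant less than $1$. By Kirszbraun's theorem, it has an extension $R:\mathbb{R}^n\to\mathbb{R}^n$ with the same constant. The map $g(u)=(u-R(u))/\varepsilon$ is continuous and strictly monotone, and $A(x)^{-T}g(\varphi(x))$ is the required extension. □

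Existence theorems for variational-like inequalities often assume that $\eta$ is skew and affine in its first argument; compare Ref. 4. For skew kernels satisfying Assumption D, the extension property forces this form, up to a change of variables and a symmetric factor.

**Corollary 4.1.** A skew kernel satisfying Assumption D has the properties of Theorem 4.1 if and only if
$$\eta(x,y)=s(x,y)\,\zeta(\varphi(x),\varphi(y)),$$
where $s$ is positive and symmetric, $\varphi$ is a local homeomorphism, and $\zeta:\mathbb{R}^n\times\mathbb{R}^n\to\mathbb{R}^n$ is skew and affine in each argument.

**Proof.** Let $\eta$ be reducible and skew. Then,
$$(A(x)-A(y))(\varphi(x)-\varphi(y))=0.$$
Fix $y_0$, translate $\varphi$ so that $\varphi(y_0)=0$, and put $B(x)=A(x)-A(y_0)$. We obtain first $B(x)\varphi(x)=0$, and then
$$B(y)\varphi(x)=-B(x)\varphi(y).$$
Letting $\varphi(x)$ run through a basis shows that $B(y)$ is a linear function of $\varphi(y)$. Hence, $B(y)\varphi(x)=Q(\varphi(x),\varphi(y))$ for a skew bilinear map $Q$. Take $\zeta(u,v)=A(y_0)(u-v)+Q(u,v)$.

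Conversely, let $A(y)$ be the linear part of $\zeta(\cdot,\varphi(y))$. Since $\zeta(v,v)=0$, equation (1) holds. The range of $A(y)$ contains a neighborhood of $0$ by Assumption D, so $A(y)$ is invertible. □

**Remark 4.1.** Injectivity cannot simply be omitted from Assumption D. For a fixed $e\ne0$, the kernel $\eta(x,y)=\|x-y\|e$ has no balances, so it satisfies Theorem 4.1(i). It is not reducible.

## 5. Maximal Invariant Monotone Maps

**Definition 5.1.** A set-valued map $M$, identified with its graph in $X\times\mathbb{R}^n$, is invariant monotone if
$$\eta(x,y)^Tv+\eta(y,x)^Tu\le0,\qquad(x,u),(y,v)\in M.$$
It is maximal if no larger graph has this property.

**Assumption E.** We have $X=\mathbb{R}^n$, the kernel $\eta$ is skew and of class $C^1$, and there are $\sigma,\tau>0$ such that, for all $x,y$,
$$(x-y)^T\eta(x,y)\ge\sigma\|x-y\|^2,\qquad\|\eta(x,y)\|\le\tau\|x-y\|.$$

**Remark 5.1.** These two bounds are the ones used for resolvents in Ref. 7. Write $D_1\eta$ for the derivative in the first argument. The first bound gives $v^TD_1\eta(y,y)v\ge\sigma\|v\|^2$. Hence, each point is the center of a closed ball $B$ such that
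$$v^TD_1\eta(w,x)v\ge(\sigma/2)\|v\|^2,\qquad w,x\in B,\quad v\in\mathbb{R}^n. \tag{22}$$
In particular, Assumption D holds. We also have, for all $w,z,a$,
$$(w-z)^T\eta(w,a)\ge\sigma\|w-a\|^2-\tau\|z-a\|\,\|w-a\|. \tag{23}$$

**Theorem 5.1.** Let $\eta$ satisfy Assumption E. Then, $\mathrm{Id}+M$ is surjective for every maximal invariant monotone map $M$ if and only if $\eta$ is reducible. In this case, $\varphi$ is a homeomorphism onto an open convex set.

**Proof.** Suppose that surjectivity holds. The identity map is strictly invariant monotone. By Theorem 3.1(b), it suffices to show that $\eta$ is locally resolving.

Fix $y_0$ and a compact set $K$. Let $B$ be a closed ball of radius $r$ about $y_0$ satisfying (22). Let $\Lambda$ bound $\|D_1\eta\|$ on $B\times K$, and let $\Delta$ be the diameter of $B\cup K$. Consider a balance satisfying (7), with $\sum_i\lambda_i=1$ and $\varepsilon<r/2$. Put
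$$V(w)=\sum_i\lambda_i\eta(w,x_i),\qquad g(w)=(w-y)^TV(w).$$
By skewness, $V(y)=0$. The points outside $B$ have total weight at most $\varepsilon/r$. Thus, for $w\in B$,
$$v^TDV(w)v\ge\big[(1-\varepsilon/r)\sigma/2-\Lambda\varepsilon/r\big]\|v\|^2. \tag{24}$$

For arbitrary $w$, write $\rho=\|w-y\|$ and $\rho_i=\|x_i-y\|$. By (23),
$$(w-y)^T\eta(w,x_i)\ge\sigma\rho^2-(2\sigma+\tau)\rho\rho_i-\tau\rho_i^2.$$
Since $\sum_i\lambda_i\rho_i<2\varepsilon$ and $\rho_i\le\Delta$,
$$g(w)\ge\sigma\rho^2-2\varepsilon\big[(2\sigma+\tau)\rho+\tau\Delta\big]. \tag{25}$$
Choose $\varepsilon$, independently of the balance, so that the bracket in (24) is positive and the right side of (25) is positive for all $\rho\ge r/2$. Then, $g(w)>0$ for every $w\ne y$, and $g$ grows at least quadratically.

Let $F$ be invariant monotone on $\{x_1,\dots,x_k\}$, and put
$$h(w)=\sum_i\lambda_i\eta(w,x_i)^TF(x_i).$$
Assume that $h(y)>0$. Then, $h>0$ near $y$, while $|h|$ grows at most linearly. Hence, $g+th>0$ on $\mathbb{R}^n$ for some small $t>0$.

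By Zorn's lemma, the graph of $tF$ lies in a maximal invariant monotone map $M$. Surjectivity gives a point $w$ with $(w,y-w)\in M$. Therefore,
$$(w-y)^T\eta(w,x_i)+t\,\eta(w,x_i)^TF(x_i)\le0,\qquad i=1,\dots,k.$$
The weighted sum is $g(w)+th(w)\le0$, a contradiction. Thus, (5) holds, and the balance is resolved by Lemma 2.1(b).

Conversely, let $\eta$ be reducible. Since $\eta(x,y)\ne0$ for $x\ne y$, $\varphi$ is a homeomorphism onto an open set $\Omega$. Fix $z\in\mathbb{R}^n$, and define a continuous map on $\Omega$ by
$$H(\varphi(w))=A(w)^T(z-w).$$

Let $u\in\partial\Omega$ and $u_m=\varphi(w_m)\to u$. Then, $\|w_m\|\to\infty$. By (23), skewness, and (1), for each $a$ we have
$$H(u_m)^T(\varphi(a)-u_m)>0$$
for all large $m$. A cluster point $\xi$ of $H(u_m)/\|H(u_m)\|$ therefore satisfies $\xi^T(u'-u)\ge0$ for all $u'\in\Omega$. So $u$ does not belong to the open set $\operatorname{conv}\Omega$. It follows that $\Omega$ is open and closed in $\operatorname{conv}\Omega$, and hence $\Omega$ is convex.

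Let $M$ be maximal invariant monotone, and fix $(a,f)\in M$. Choose increasing compact convex sets $K_m$, containing $\varphi(a)$, with union $\Omega$. By (2) and Lemma 2.2, applied with $H$, there are points $y_m$ such that
$$\eta(x,y_m)^T(z-y_m)+\eta(y_m,x)^Tv\le0 \tag{26}$$
whenever $(x,v)\in M$ and $\varphi(x)\in K_m$. Taking $(x,v)=(a,f)$ and using (23), we obtain
$$\sigma\|y_m-a\|\le\tau(\|z-a\|+\|f\|).$$
Let $y$ be a cluster point of $(y_m)$. Passing to the limit in (26) and using maximality gives $(y,z-y)\in M$. □

**Example 5.1.** The kernel of Example 2.2 satisfies Assumption E. By Theorem 4.1, it is not reducible. Hence, it admits a maximal invariant monotone map $M$ for which $\mathrm{Id}+M$ is not surjective.

## 6. Extensions of Invariant Pseudomonotone and Invariant Quasimonotone Maps

For the remaining three classes, the answer is the same for all kernels satisfying Assumption D.

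**Theorem 6.1.** Let $\eta$ satisfy Assumption D.

(a) For every $y\in X$, there is a strictly invariant pseudomonotone map on three points, arbitrarily close to $y$, which has no invariant pseudomonotone extension to $y$.

(b) Every invariant quasimonotone map on a subset of $X$ has an invariant quasimonotone extension to $X$.

**Proof.** For (b), extend by zero.

For (a), let $N$ be a small regular neighborhood of $y$, and let $\Pi$ be a two-dimensional subspace of $\mathbb{R}^n$. The set
$$\Sigma=\{x\in N:\eta(x,y)\in\Pi\}$$
is a topological surface. Consider the triples $(x_1,x_2,x_3)\in\Sigma^3$ for which $0$ is interior, relative to $\Pi$, to the triangle with vertices $\eta(x_i,y)$. They form a nonempty open subset $\mathcal{O}$ of $\Sigma^3$.

Read indices modulo $3$. For each $i$, the triples for which $\eta(x_{i+1},x_i)$ and $\eta(y,x_i)$ are linearly dependent form a closed subset of $\mathcal{O}$. This subset has empty interior. Indeed, $\eta(y,x_i)\ne0$, and the continuous injective map $\eta(\cdot,x_i)$ cannot send an open piece of a surface into a line.

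Choose a triple outside these three subsets. There are vectors $F(x_i)$ with
$$\eta(x_{i+1},x_i)^TF(x_i)<0<\eta(y,x_i)^TF(x_i),\qquad i=1,2,3.$$
The left inequalities make $F$ strictly invariant pseudomonotone. By the right inequalities, an invariant pseudomonotone extension would satisfy $\eta(x_i,y)^TF(y)<0$ for all $i$. This is impossible, since a positive combination of the vectors $\eta(x_i,y)$ is zero. □

## 7. Conclusions

For $n\ge2$ and kernels satisfying Assumption D, we have determined when each of the five classes of Ref. 3 has the extension property, that is, when every map of the class on a finite set extends within the class to any further point. The results are collected below.

| Class of maps | Kernels with the extension property |
|---|---|
| invariant monotone | the reducible kernels |
| strictly invariant monotone | the reducible kernels with $\varphi$ injective |
| invariant pseudomonotone | none |
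| strictly invariant pseudomonotone | none |
| invariant quasimonotone | all |

Under Assumption E, reducibility is also equivalent to Minty's theorem. Thus, under the respective assumptions, the extension and surjectivity theorems hold for invariant monotone maps exactly when (2) turns these maps into ordinary monotone maps. We have not decided whether the $C^1$ hypothesis in Theorem 5.1 can be replaced by Assumption D.

## References

1. HANSON, M. A., *On Sufficiency of the Kuhn-Tucker Conditions*, Journal of Mathematical Analysis and Applications, Vol. 80, pp. 545–550, 1981.
2. KARAMARDIAN, S., and SCHAIBLE, S., *Seven Kinds of Monotone Maps*, Journal of Optimization Theory and Applications, Vol. 66, pp. 37–46, 1990.
3. YANG, X. M., YANG, X. Q., and TEO, K. L., *Generalized Invexity and Generalized Invariant Monotonicity*, Journal of Optimization Theory and Applications, Vol. 117, pp. 607–625, 2003.
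4. RUIZ-GARZÓN, G., OSUNA-GÓMEZ, R., and RUFIÁN-LIZANA, A., *Generalized Invex Monotonicity*, European Journal of Operational Research, Vol. 144, pp. 501–512, 2003.
5. MINTY, G. J., *Monotone (Nonlinear) Operators in Hilbert Space*, Duke Mathematical Journal, Vol. 29, pp. 341–346, 1962.
6. DEBRUNNER, H., and FLOR, P., *Ein Erweiterungssatz für monotone Mengen*, Archiv der Mathematik, Vol. 15, pp. 445–447, 1964.
7. HUANG, N. J., and FANG, Y. P., *A New Class of General Variational Inclusions Involving Maximal η-Monotone Mappings*, Publicationes Mathematicae Debrecen, Vol. 62, pp. 83–98, 2003.
8. CRANDALL, M. G., and LIGGETT, T. M., *A Theorem and a Counterexample in the Theory of Semigroups of Nonlinear Transformations*, Transactions of the American Mathematical Society, Vol. 160, pp. 263–278, 1971.
9. CERNÈS, A., *Ensembles Maximaux Accrétifs et m-Accrétifs*, Israel Journal of Mathematics, Vol. 19, pp. 335–348, 1974.
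10. REICH, S., *Extension Problems for Accretive Sets in Banach Spaces*, Journal of Functional Analysis, Vol. 26, pp. 378–395, 1977.
11. CALOGERO, A., and PINI, R., *On Minty's Theorem in the Heisenberg Group*, arXiv:1310.2397, 2013.
12. CHAIPUNYA, P., *On an Open Question about the Equivalence of Monotone Maximality and Surjectivity Condition in CAT(0) Spaces: Negative and Partially Positive Answers*, arXiv:2610.25080, 2026.
13. IZMESTIEV, I., *Statics and Kinematics of Frameworks in Euclidean and Non-Euclidean Geometry*, arXiv:1707.02172, 2017.
14. SHIFFMAN, B., *Synthetic Projective Geometry and Poincaré's Theorem on Automorphisms of the Ball*, L'Enseignement Mathématique, Vol. 41, pp. 201–215, 1995.
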